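# Covert random access with Gaussian noise: exact throughput and key length for Θ(n/log n) active senders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hayashi and Vázquez-Castro showed that order $n/\log n$ active senders can each deliver one covert bit in $n$ uses of a Gaussian random access channel, when the adversary is unsure of his noise variance. Their protocol spends $n$ secret bits per sender. We determine the first-order limits of this problem for polynomially many senders and messages, bounded unknown fading, and a bounded interval of possible variances. Reliability and covertness are required for every set of at most $l\sim cn/\log n$ active senders.

We find the region of feasible loads and message lengths, up to its boundary. The total throughput can be linear in $n$. For independent keys and encoders without private randomness, we show that the minimum key length is $\Theta(\log n)$ bits per sender, and we find its exact constant. One binary phase-shift keying (BPSK) code, with an exhaustive-search decoder that needs no channel estimate, attains both limits. The converse holds for arbitrary real codebooks.

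**Index Terms:** Covert communication, random access channel, secret key length, channel resolvability, sparse signal detection, universal code.

## I. Introduction

### A. Background: point-to-point covert communication

In covert communication a receiver, Bob, must decode a transmission that an adversary, Willie, cannot detect. If Willie knows his Gaussian channel, only $O(\sqrt n)$ bits can be sent in $n$ uses [2], [3]. Bloch [4] characterized the key needed in the square-root regime through channel resolvability. Positive rates become possible when Willie is uncertain about his noise variance [5], [6].

### B. Background: random access channel

Covert multiple access with a fixed number of senders is studied in [7] and, recently, in [8]. Growing numbers of senders without covertness are studied by Chen, Chen and Guo [9] and by Ravi and Koch [10]. The latter identify $n/\log n$ as the critical order.

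The closest work is that of Hayashi and Vázquez-Castro [1], who combined covertness, random access and unknown fading. Their main theorem supports $O(n)$ senders, of which order $n/\log n$ are active. They asked for a converse, for shorter keys, and for a universal point-to-point code of linear throughput. We know of no later work that answers these questions.

### C. Problem statement and novelty

We answer all three questions in the model of Section II. Table I compares the results. There, $\Gamma$ is Bob's worst-case signal-to-noise ratio at the largest total power that Willie's uncertainty can hide.

**Table I. Comparison for $O(n)$ senders and $cn/\log n$ active senders**

| | Load | Message bits per sender | Key bits per sender | Converse |
|---|---|---|---|---|
| [1] | at best $c=\frac{\Gamma}{8(1+\Gamma)}$ | $1$ | $n$ | No |
| This paper | every $c<\Gamma/8$ | up to $\Theta(\log n)$, exact constant | $\Theta(\log n)$, exact constant | Yes |

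The main contribution is the exact key length, for independent keys and encoders without private randomness. Its formula is a reparametrization of the sparse detection boundary of Ingster [11] and Donoho and Jin [12]. That boundary was extended to Gaussian and weakly correlated regression designs in [13], [14]. Those results do not give a coding converse, because a code designer may correlate the words at will. They also do not give one codebook that is covert for all active sets and fading coefficients. We prove both statements.

Several other ingredients have known origins. Penalized least squares and the sum-of-square-roots energy threshold come from sparse support recovery [15], [16]. The resolvability bound is a multiple-access form [17] of Hayashi's bound [18]. The Hermite expansion of the $\chi^2$ distance follows [19].

Section II gives the model, the protocol and the main theorem, and Section III treats one sender. Sections IV and V prove achievability, Section VI proves the converse, and Section VII lists open problems. Longer calculations are in the appendices.

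Logarithms are natural, and "w.h.p." means with probability $1-o(1)$. We write $G_v$ for the centered Gaussian law of variance $v$, and $d_V(P,Q)=\sup_A|P(A)-Q(A)|$. Throughout, $N\sim G_1^n$, the scalar $g\sim G_1$ has density $\varphi$, and $C$ denotes constants independent of $n$.

## II. Random access channel

### A. Random access channel model

There are $m$ senders, of which at most $l\le m$ are active. Sender $i$ shares a key $K_i$ with Bob. The keys are independent and uniform on $[L]=\{1,\dots,L\}$. A code consists of a decoder and public words $x_i(w,k)\in\mathbb R^n$, where $w\in[M]$ and $k\in[L]$.

A *configuration* $\omega=(S,w)$ specifies an active set $S$ with $|S|\le l$ and its messages. Bob and Willie observe
$$Y=N_B+\sum_{i\in S}a_ix_i(w_i,K_i),\qquad Z=N_W+\sum_{i\in S}b_ix_i(w_i,K_i),$$
where $N_B\sim G_{v_B}^n$ and $N_W\sim G_{v_W}^n$ are independent of the keys. The unknown coefficients lie in fixed intervals $[\underline a,\overline a]$ and $[\underline b,\overline b]$ of positive numbers. Willie knows only that $v_W$ lies in a bounded open interval $\mathcal V\subset(0,\infty)$.

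Bob computes $\hat\omega$ from $Y$ and the keys. Define
$$\varepsilon_n=\sup_{\omega,a}\Pr(\hat\omega\ne\omega),\qquad \delta_n=\sup_{S,b}\ \inf_{v\in\mathcal V}\ \max_w\ d_V(P_{Z|S,w},G_v^n).$$
The probabilities are over keys and noise only. The quantity $\delta_n$ bounds the covertness measure of [1] for every message distribution.

We study the regime
$$\frac{l\log n}{n}\to c\in(0,\infty),\qquad \frac{\log(mM/l)}{\log n}\to r\in[0,\infty).\tag{1}$$
The channel enters through
$$\theta=\frac{\overline b^2/v_W}{\underline a^2/v_B},\qquad \Delta=\frac{\sup\mathcal V-v_W}{v_W},\qquad \Gamma=\frac\Delta\theta .$$

### B. Random access covert protocol

The protocol has positive parameters $\gamma,\lambda,\eta$. Its words are
$$x_i(w,k)=\overline b^{\,-1}\sqrt{\gamma v_W\log n}\;u_{i,w,k},\qquad u_{i,w,k}\in\{\pm n^{-1/2}\}^n .$$
All signs are first drawn independently and uniformly. Section V-B then fixes one public realization.

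For $p=(i,w)$, Bob sets $u_p=u_{i,w,K_i}$. For $U\subset[m]\times[M]$, let $R(U)$ be the squared distance from $Y$ to the span of $\{u_p:p\in U\}$. Bob decodes in two steps.

1. Among sets with $|U|\le l$, he finds a minimizer $U_1$ of $\frac n2\log R(U)+(r+\eta)|U|\log n$.
2. Among sets with $|U\triangle U_1|\le\eta l$, he outputs a minimizer of $R(U)+\lambda\frac{R(U_1)}n|U|\log n$.

To state the result, put
$$\gamma_*=\theta\max\Big\{2\big(1+\sqrt{1+r}\big)^2,\ \frac{e^{2cr}-1}{c}\Big\},\qquad 
\kappa_*(\gamma)=\begin{cases}1+\gamma,&\gamma\le2,\\ \gamma/2+\sqrt{2\gamma},&\gamma\ge2.\end{cases}$$

**Theorem 1.** *Consider the model of Section II-A under (1).*

*(a) Suppose $c\gamma_*<\Delta$ and $\kappa>\kappa_*(\gamma_*)$. Then the protocol with $L=\lceil n^\kappa\rceil$, suitable parameters and a suitable fixed codebook satisfies $\varepsilon_n\to0$ and $\delta_n\to0$.*

*(b) Every sequence of codes with $\varepsilon_n\to0$ and $\delta_n\to0$ satisfies*
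$$c\gamma_*\le\Delta\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{\log L}{\log n}\ge\kappa_*(\gamma_*).$$

Part (b) assumes no power constraint, no particular modulation and no upper bound on $L$. The condition $c\gamma_*<\Delta$ is equivalent to
$$cr<\min\Big\{\frac\Gamma2-\sqrt{2c\Gamma},\ \frac12\log(1+\Gamma)\Big\}.\tag{2}$$
When $m=O(n)$, the left side is the total throughput in nats per channel use.

The case $m=O(n)$, $M=2$ of [1] has $r=0$ and $\gamma_*=8\theta$. The threshold load is therefore $\Gamma/8$. If also $\theta=1$, the threshold key length is $8\log_2n$ bits per sender.

*Remark.* In the arXiv version of [1], the encoder has amplitude $l^{-1/2}$, whereas the covertness calculation uses $n^{-1/2}$. The encoder raises Willie's variance by up to $\overline b^2$, so we read that theorem with the assumption that $\mathcal V$ accommodates this increase. Rescaled to total power $P$, its decoding condition requires $c\le P\underline a^2/(8(v_B+P\overline a^2))$. Together with $P\overline b^2\le\Delta v_W$, this gives the entry in Table I.

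## III. Point-to-point channel

Now let a single sender, Alice, face coefficients $a\in[\underline a,\overline a]$ and $b\in[\underline b,\overline b]$.

**Theorem 2.** *For every $0<R_0<\frac12\log(1+\Gamma)$, Alice can send $nR_0$ nats using $O(n)$ key bits, with $\varepsilon_n\to0$ and $\delta_n\to0$. The decoder uses neither the actual coefficient nor the actual noise variance.*

*Proof.* Choose $c$ so small that $\Gamma/2-\sqrt{2c\Gamma}>R_0$. Take $m=l=\lfloor cn/\log n\rfloor$ and $M=\lceil e^{nR_0/l}\rceil$. Then $cr=R_0$, so (2) holds. As in [1], Alice simulates all senders and transmits the sum of their words. Theorem 1(a) applies, and $l\log L=O(n)$. ∎

The decoder is invariant under scaling of $Y$. It therefore works for any actual noise variance $v$ with $a^2/v\in[\underline a^2/v_B,\overline a^2/v_B]$.

## IV. Analysis of Bob's decoding

Assume the hypotheses of Theorem 1(a). Fix $\gamma>\gamma_*$ with $c\gamma<\Delta$ and $\kappa>\kappa_*(\gamma)$. By the definition of $\gamma_*$, we can choose $\lambda$ and small $\zeta,\eta>0$ with
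$$\frac{2(1+r)+\zeta}{1-\zeta}<\lambda<(1-\zeta)\Big(\sqrt{\gamma/\theta}-\sqrt{2/(1-\zeta)}\Big)^2,\tag{3}$$
$$\frac1{2c}\log(1+c\gamma/\theta)>r+2\eta .\tag{4}$$
We may decrease $\eta$ further.

### A. Gaussian approximation

The following lemma is proved in Appendix A.

**Lemma 1.** *Let $\epsilon_i$ be independent uniform signs, independent of $g$. Let $z=g+\sum_i\beta_i\epsilon_i$ and $v=1+\sum_i\beta_i^2$. Then*
$$\chi^2(P_z\|G_v)\le216\,v\Big(\sum_i\beta_i^4\Big)^2.$$

We use it with at most $l$ terms and $\beta_i^2=O(\log n/n)$. Since $1+\chi^2$ is multiplicative over products,
$$\chi^2(P_z^n\|G_v^n)=O(\log^2n/n).\tag{5}$$

### B. Probability of correct decoding

**Lemma 2.** *For small enough $\eta$, the error probability averaged over the codebook tends to zero, uniformly in $\omega$ and $a$.*

*Proof.* Let $\mathcal P=\{(i,w_i):i\in S\}$. After scaling, $Y=N+\sum_{p\in\mathcal P}\alpha_pu_p$, where $\alpha_p\ge\alpha:=\sqrt{(\gamma/\theta)\log n}$ and $\alpha_p=O(\sqrt{\log n})$.

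*Step 1.* Write $j=|\mathcal P\setminus U|$ and $k=|U\setminus\mathcal P|$. We claim that for each fixed $t>0$, w.h.p. all sets with $|U|\le l$ satisfy
$$\frac n2\log\frac{R(U)}n\ge\frac n2\log\Big(1+\frac{j\alpha^2}n\Big)-kr\log n-tn.\tag{6}$$

Fix $J=\mathcal P\setminus U$ and condition on the words indexed outside $J$. Then $R(U)$ is the squared distance from $Y_J=N+\sum_{p\in J}\alpha_pu_p$ to a fixed subspace of dimension at most $l$. The coordinates of $Y_J$ are i.i.d. with variance $v\ge1+j\alpha^2/n$.

Suppose first that $Y_J\sim G_v^n$. Then $\|Y_J\|^2\ge nve^{-t}$ except with probability $e^{-\Omega(n)}$. The ratio $R(U)/\|Y_J\|^2$ dominates a $\mathrm{Beta}(\frac{n-l}2,\frac l2)$ variable. As $l=o(n)$, integrating the beta density gives
$$\Pr\big(R(U)\le x\|Y_J\|^2\big)\le x^{(n-l)/2}e^{o(n)}.$$
For $x=n^{-2kr/n}e^{-t}$, this bound is $n^{-kr}e^{-tn/2+o(n)}$. The number of choices of $U\setminus\mathcal P$ is at most $(mM/l)^ke^l=n^{kr}e^{o(n)}$. Hence, with probability $1-e^{-\Omega(n)}$, (6) holds for all $U$ with this $J$.

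By (5) and the Cauchy–Schwarz inequality, the failure probability is also $e^{-\Omega(n)}$ under the true law of $Y_J$. A union bound over the at most $2^l=e^{o(n)}$ sets $J$ proves the claim.

By (4) and concavity in $j$, the first term on the right of (6) is at least $j(r+2\eta)\log n$. Also $R(\mathcal P)\le\|N\|^2\le n(1+o(1))$ w.h.p. So the first objective at $U$ exceeds its value at $\mathcal P$ by at least
$$\eta(j+k)\log n-tn-o(n).$$
Since $t$ is arbitrary, $|U_1\triangle\mathcal P|/l\to0$ in probability. Then (6) and the minimality of $U_1$ give $R(U_1)/n\to1$ in probability.

*Step 2.* W.h.p. $\mathcal P$ is a candidate in the second minimization, and every candidate has $|U\setminus\mathcal P|\le2\eta l$.

An $n\times k$ matrix with independent uniform entries $\pm n^{-1/2}$ has least singular value at least $1-C\sqrt{k/n}-t$ with probability at least $1-2e^{-c_0t^2n}$, where $C,c_0>0$ are absolute constants [20, Theorem 5.39]. There are at most $e^{(2\eta c(1+r)+o(1))n}$ sets $F$ with $|F|\le2\eta l$. For small $\eta$, therefore, w.h.p. all the Gram matrices indexed by the sets $\mathcal P\cup F$ have eigenvalues at least $1-\zeta$.

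Write $Y=\sum_{p\in\mathcal P}\tilde\alpha_pu_p+N^\perp$, with $N^\perp$ orthogonal to the transmitted words, and set $\xi_p=\langle u_p,N^\perp\rangle$. Given the words, $\tilde\alpha_p-\alpha_p$ and $\xi_p$ are centered Gaussian, with variances at most $(1-\zeta)^{-1}$ and $1$ respectively. Since $l=o(n)$ and $mM=n^{1+r+o(1)}$, w.h.p.
$$\min_{p\in\mathcal P}\tilde\alpha_p\ge\alpha-\sqrt{\frac{2\log n}{1-\zeta}},\qquad\max_p\xi_p^2\le(2(1+r)+\zeta)\log n.$$

Extend $\tilde\alpha$ by zero outside $\mathcal P$. For coefficients $y_p$ supported on a candidate $U$,
$$\begin{aligned}\Big\|Y-\sum_py_pu_p\Big\|^2-R(\mathcal P)&\ge(1-\zeta)\|\tilde\alpha-y\|^2-2\sum_{p\in U\setminus\mathcal P}y_p\xi_p\\&\ge(1-\zeta)\sum_{p\in\mathcal P\setminus U}\tilde\alpha_p^2-\frac1{1-\zeta}\sum_{p\in U\setminus\mathcal P}\xi_p^2 .\end{aligned}$$
By (3), each omitted word costs more than the penalty it saves, and each added word gains less than its penalty. Thus $\mathcal P$ is the unique minimizer. ∎

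## V. Willie's detection

### A. Average over the codebook

Fix $\omega$ and $b$, and scale Willie's noise to unit variance. Sender $i$ contributes a vector $X_i$ with entries $\pm\beta_i$, where $\beta_i^2\le\gamma\log n/n$. Put $v=1+\sum_{i\in S}\beta_i^2$. Since $v\le1+c\gamma+o(1)$, we have $vv_W\in\mathcal V$ for large $n$.

Let $P_{\mathcal C}$ be the density of $Z$ given the codebook $\mathcal C$, and let $Q=\mathbb EP_{\mathcal C}$. For $T\subset S$, let $Q(\cdot|X_T)$ be the density of $Z$ given only $(X_i)_{i\in T}$. Put $\Lambda_T=Q(Z|X_T)/Q(Z)$. Appendix B proves the following bound.

**Lemma 3.** *For fixed $0<s<1$, uniformly in $\omega$, $b$ and nonempty $T$,*
$$\mathbb E\Lambda_T^s\le2n^{|T|(s(1+s)\gamma/2+o(1))}.$$

Now $\mathbb ED(P_{\mathcal C}\|Q)=\mathbb E\log(P_{\mathcal C}(Z)/Q(Z))$. Condition on the keys, the transmitted words and $Z$, and apply Jensen's inequality to the other words. The key tuples that agree with the true one exactly on $T$ form a fraction at most $L^{-|T|}$ of all tuples. Each contributes $Q(Z|X_T)$ on average. Hence
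$$\begin{aligned}\mathbb ED(P_{\mathcal C}\|Q)&\le\mathbb E\log\Big(1+\sum_{T\ne\emptyset}L^{-|T|}\Lambda_T\Big)\le\frac1s\sum_{T\ne\emptyset}L^{-s|T|}\,\mathbb E\Lambda_T^s\\&\le\frac2s\Big[\big(1+n^{-s\kappa+s(1+s)\gamma/2+o(1)}\big)^l-1\Big].\end{aligned}$$
Elementary minimization gives
$$\kappa_*(\gamma)=\inf_{0<s<1}\Big\{\frac1s+\frac{(1+s)\gamma}2\Big\}.$$
So some $s$ makes the exponent of $n$ smaller than $-1$, and the bound tends to zero. Pinsker's inequality and (5) now give, uniformly in $\omega$ and $b$,
$$\mathbb E\,d_V(P_{\mathcal C},G_v^n)\to0.\tag{7}$$

### B. One codebook for all configurations

Round the active coefficients to a grid of mesh $n^{-2}$. This moves each noiseless signal by $o(1)$ in norm, so it changes each output law by $o(1)$ in $d_V$. Only $e^{O(n)}$ triples $(\omega,a,b)$ remain. Fix one.

*Reliability.* For any key tuple, its $L$ simultaneous cyclic shifts use disjoint parts of the codebook. The error probability is thus a convex combination of averages of $L$ i.i.d. variables in $[0,1]$. Apply Hoeffding's lemma to each average and Jensen's inequality to the moment generating function. The error probability then exceeds its mean by $t$ with probability at most $e^{-2Lt^2}$.

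*Covertness.* We use [21, Theorem 6.7]. Let $f$ be a function of independent signs, and let $f^{(e)}$ be its value after flipping sign $e$. If $\sum_e(f-f^{(e)})_+^2\le V$ everywhere, then $\Pr(f>\mathbb Ef+t)\le e^{-t^2/(2V)}$.

Take $f=\max_Af_A$, where $f_A=P_{\mathcal C}(A)-G_v^n(A)$, and regard the signs as real variables. The map $y\mapsto\Pr(y+N\in A)$ has gradient of norm at most $1$ and pure second derivatives of modulus at most $1$. So the gradient of $f_A$ in the signs of one word of sender $i$ has norm at most $\beta_i/L$. The corresponding pure second derivatives are bounded by $\beta_i^2/L$.

A flip therefore changes $f_A$ by at most $2|\partial_ef_A|+2\beta_i^2/L$. Choosing $A$ optimal at the current signs, we get
$$\sum_e(f-f^{(e)})_+^2\le\frac8L\sum_{i\in S}(\beta_i^2+n\beta_i^4)=O\Big(\frac{\log n}L\Big).$$

With $t=1/\log n$, both deviation probabilities are $\exp(-\Omega(n^\kappa/\log^3n))$. Since $\kappa>1$, a union bound covers all the triples. Together with Lemma 2 and (7), this proves Theorem 1(a). ∎

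## VI. Converse

### A. Reduction and useful formulas

Take any codes with $\varepsilon_n,\delta_n\to0$. Set all $a_i=\underline a$ and $b_i=\overline b$. Rescale the words and outputs so that Willie sees $N+\sum_{i\in S}X_i$ and Bob sees $N+\theta^{-1/2}\sum_{i\in S}X_i$. Willie's possible variances are now at most $1+\Delta$.

Form $l$ disjoint groups of $\lfloor m/l\rfloor$ senders, and activate at most one sender in each. A group acts as one sender with $M'=M\lfloor m/l\rfloor=n^{r+o(1)}$ messages. From now on $i\in[l]$ indexes groups. Different groups have independent keys, and for a fixed message a group's word is determined by one uniform key in $[L]$.

**Lemma 4.** *Let the groups have independent messages with arbitrary laws, independent of the keys, and let $X_i$ be their words. Uniformly over unit vectors $u$,*
$$\sum_i\mathbb E\big(1-e^{-\|X_i\|^2/(2n)}\big)\le\frac\Delta2+o(1),\tag{8}$$
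$$\sum_i\mathbb E\min\{\langle u,X_i\rangle^2,1\}\le C.\tag{9}$$
*Keep each word of any fixed subfamily independently with probability $q\ge1/n$, and let $X$ be the sum of the kept words. Then*
$$\mathbb E\min\{\langle u,X\rangle^2,1\}\le Cq,\qquad\mathbb E\min\{\|X\|^2/n,1\}\le Cq.\tag{10}$$

*Proof.* Let $\phi_i$ be the characteristic function of $X_i$, and let $\|\xi\|\le2$. By covertness, every subproduct $\prod_{i\in S}\phi_i(\xi)$ is within a uniform $o(1)$ of a real number that is at least $e^{-\Delta\|\xi\|^2/2}$. Therefore
$$\sum_i(1-|\phi_i(\xi)|)\le-\log\prod_i|\phi_i(\xi)|\le\Delta\|\xi\|^2/2+o(1).$$

Moreover, every subproduct has principal argument of modulus at most some $t_n=o(1)$. Add the positive arguments of the $\phi_i(\xi)$ one at a time. Since $2t_n<\pi$, induction shows that each partial sum is at most $t_n$. The negative arguments are treated alike, so $\sum_i|\arg\phi_i(\xi)|\le2t_n$. Hence
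$$\sum_i|1-\phi_i(\xi)|\le\Delta\|\xi\|^2/2+o(1).$$

Take real parts. Averaging over $\xi\sim G_{1/n}^n$, whose norm exceeds $2$ with probability $e^{-\Omega(n)}$, gives (8). Averaging over $\xi=tu$ with $t\in[0,1]$ gives (9), because $1-\frac{\sin y}y\ge\frac17\min\{y^2,1\}$. The same two averages give (10), since $|1-\phi_X|\le q\sum_i|1-\phi_i|$. ∎

**Lemma 5.** *Let $U_1,\dots,U_l,N$ be independent, with each $U_i$ a unit vector or zero. Assume $\sum_i\mathbb E\langle u,U_i\rangle^2\le C$ for all unit $u$. Let $0<y=O(\sqrt{\log n})$ and $\mathcal N=\#\{i:\langle U_i,N\rangle\ge y\}$. If $\mathbb E\mathcal N\ge n^{\Omega(1)}$, then $\mathcal N/\mathbb E\mathcal N\to1$ in probability.*

*Proof.* Put $t=\sum_i\Pr(U_i\ne0)$ and $p=\Pr(g\ge y)$, so that $\mathbb E\mathcal N=tp$. A standard Gaussian pair with correlation $\rho$ has density at most
$$\frac1{2\pi\sqrt{1-\rho^2}}\exp\Big(-\frac{z_1^2+z_2^2}{2(1+|\rho|)}\Big).$$
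For $|\rho|\le\log^{-2}n$, both coordinates therefore exceed $y$ with probability at most $(1+o(1))p^2$. By Markov's inequality, the expected number of pairs with $|\langle U_i,U_j\rangle|>\log^{-2}n$ is $O(t\log^4n)$. Each such pair contributes at most $p$. Thus $\mathbb E\mathcal N^2\le(1+o(1))(tp)^2+O(tp\log^4n)$, and Chebyshev's inequality applies. ∎

By (9), the moment assumption holds whenever each nonzero $U_i$ equals $\pm X_i/\|X_i\|$ with $\|X_i\|\ge1$.

### B. Energy of the words

Let $\mathcal E_n=\|X_i\|^2/\log n$ for a uniformly random group, message and key. Pass to a subsequence on which $\log L/\log n$ tends to its lower limit $\kappa\in[0,\infty]$, and $\mathcal E_n$ converges in law on $[0,\infty]$ to some $\mathcal E$.

**Lemma 6.** $\gamma_*\le\mathbb E\mathcal E\le\Delta/c$.

*Proof.* For each fixed $B$, (8) gives $c\,\mathbb E\min\{\mathcal E,B\}\le\Delta$. This proves the upper bound and shows that $\mathcal E$ is finite almost surely. We treat the two terms of $\gamma_*$ separately.

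*The second term.* Activate all groups with uniform messages $W$, and let $K$ denote all keys. Call a word large if its squared norm exceeds $B\log n$. Let $V$ list the groups with large words and their messages. Let $Y'$ be $Y$ with those words removed. Since $(V,K,Y')$ determines $Y$,
$$\begin{aligned}I(W;Y|K)&\le H(V)+I(W;Y'|K)\\&\le l\log2+l\Pr(\mathcal E_n>B)\log M'+\frac n2\log\Big(1+\frac{l\log n}{\theta n}\mathbb E\min\{\mathcal E_n,B\}\Big).\end{aligned}$$
The last term is the Gaussian entropy bound, using the independence of the words given $K$. Fano's inequality gives $I(W;Y|K)\ge(cr-o(1))n$. Letting $n\to\infty$ and then $B\to\infty$ yields $\mathbb E\mathcal E\ge\theta(e^{2cr}-1)/c$.

*The first term.* Activate each group independently with probability $1/2$, with a uniform message. A configuration has prior $\pi(\omega)=2^{-l}M'^{-|S|}$. Silencing a group $i\in S$ gives a configuration $\omega-i$ with prior $M'\pi(\omega)$. For fixed keys the decoding regions $D_\omega$ are disjoint, so
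$$\sum_\omega\sum_{i\in S}\pi(\omega-i)\,P_{Y|\omega-i}(D_\omega)\le1.$$
Change measure from $\omega-i$ to $\omega$ and average over the keys. With $x_i=\theta^{-1/2}X_i$, we obtain $\mathbb E[T\,\mathbf 1\{\hat\omega=\omega\}]\le1$, where
$$T=M'\sum_{i\in S}\exp\big(-\langle x_i,N\rangle-\|x_i\|^2/2\big).$$
Hence $T\le\log n$ w.h.p.

Let $h$ lie in the support of $\mathcal E/\theta$, and fix a small $t>0$. Call $i$ marked if it is active and $\big|\|x_i\|^2/\log n-h\big|<t$. The expected number of marked groups is $\Omega(l)$.

The number of marked groups with $\langle x_i,N\rangle\le0$ is at most $l$ and has mean $\Omega(l)$. So it is $\Omega(l)$ with probability bounded away from zero. On that event $T\ge n^{1-(h+t)/2-o(1)}$. As $t$ is arbitrary, $h\ge2$.

Next apply Lemma 5 with $y=\sqrt{2(1-t)\log n}$, taking $U_i=-x_i/\|x_i\|$ for marked $i$ and $U_i=0$ otherwise. Here $\mathbb E\mathcal N=n^{t-o(1)}$, so w.h.p.
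$$T\ge n^{\,r+\sqrt{2(1-t)(h-t)}-(h+t)/2-o(1)}.$$
Letting $t\to0$ gives $r+\sqrt{2h}-h/2\le0$. Since $h\ge2$, this means $h\ge2(1+\sqrt{1+r})^2$. As $h$ was any point of the support, the lemma follows. ∎

This proves the first assertion of Theorem 1(b).

### C. Length of the keys

We may assume $\kappa<\infty$. Fix $0<\gamma<\gamma_*$ and put $\mu=\sqrt{\gamma\log n}$. Lemma 6 gives $\Pr(\mathcal E>\gamma)>0$. For each group, fix a message that maximizes $\Pr(\|X_i\|>\mu)$, and write $X_i=x_{i,K_i}$ with $K_i$ uniform on $[L]$.

Define
$$A_0=\{p=(i,k):\|x_p\|>\mu\},\qquad u_p=x_p/\|x_p\|,$$
and let $\nu$ give mass $1/L$ to each $p\in A_0$. Then $\nu(A_0)=\Theta(l)$ and $|A_0|\le n^{1+\kappa+o(1)}$. By (9),
$$\int\langle u,u_p\rangle^2\,d\nu(p)\le C\quad\text{for all unit }u.\tag{11}$$

Fix $0<\epsilon<1/2$, and activate each group independently with probability $q=n^{-\epsilon}$. Let $X=\sum_{i\in S}X_i$ and $Z=N+X$. This thinning makes the interference negligible at a small cost in the exponents.

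**Lemma 7.** *The law of $Z$ is within $o(1)$ in $d_V$ of that of $Z^0=N+\sigma N'$, for some random $\sigma\in[0,2q^{1/4}]$. Here $N'\sim G_1^n$, and $N,N',\sigma$ are independent.*

*Proof.* For each $S$, choose $v(S)$ with $d_V(P_{Z|S},G_{v(S)}^n)\le\delta_n+1/n$.

Suppose $v(S)<1$. Then $d_V(G_{v(S)}^n,G_1^n)=G_{v(S)}^n(B)-G_1^n(B)$ for a centered ball $B$. Translating $N$ cannot increase the probability of $B$, so $P_{Z|S}(B)\le G_1^n(B)$. This distance is therefore at most $\delta_n+1/n$. Doubling the error, we may assume $v(S)\ge1$ for all $S$.

By (10), $\|X\|^2\le n\sqrt q$ w.h.p. Since $\sqrt q\gg n^{-1/2}$, also $\|Z\|^2\le n(1+2\sqrt q)$ w.h.p. Under $G_v^n$ this event has probability $o(1)$, uniformly in $v>1+4\sqrt q$. Hence $v(S)\le1+4\sqrt q$ w.h.p. Let $\sigma^2$ have the law of $\min\{v(S)-1,4\sqrt q\}$. ∎

**Lemma 8.** $\kappa\ge\gamma/2+\sqrt{2\gamma}$.

*Proof.* A union bound for $Z^0$ and Lemma 7 show that w.h.p.
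$$\max_{p\in A_0}|\langle u_p,Z\rangle|\le\sqrt{(2+2\kappa+o(1))\log n}.\tag{12}$$

Let $U_i=X_i/\|X_i\|$ if $i$ is active and $(i,K_i)\in A_0$, and let $U_i=0$ otherwise. Apply Lemma 5 with $y=\sqrt{2(1-2\epsilon)\log n}$, for which $\mathbb E\mathcal N=n^{\epsilon-o(1)}$.

The other groups are independent of $(U_i,N)$. So by (10), the expected number of counted $i$ with $|\langle U_i,X-X_i\rangle|>1$ is $O(q\,\mathbb E\mathcal N)$. Thus w.h.p. some counted $i$ has $\langle U_i,Z\rangle\ge\mu+y-1$. Comparing with (12) and letting $\epsilon\to0$ gives $\sqrt{2+2\kappa}\ge\sqrt\gamma+\sqrt2$. ∎

For weak words the maximum in (12) is not the best test. The next lemma is the hardest part of the converse, and Appendices C and D prove it.

**Lemma 9.** *If $\gamma<2$, then $\kappa\ge1+\gamma$.*

Lemmas 8 and 9 give $\kappa\ge\kappa_*(\gamma)$. Letting $\gamma\uparrow\gamma_*$ completes the proof of Theorem 1(b). ∎

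## VII. Discussion and open problems

Theorem 1 is governed by one quantity. Reliable decoding forces an energy of $\gamma_*\log n$ per word, measured in Willie's units. His variance uncertainty must absorb the total energy, and the keys must keep the words below the sparse detection boundary.

Several questions remain.

- Our codebook is not explicit and our decoder uses exhaustive search, whereas [1] needs only a correlator. We do not know whether the whole region can be reached in polynomial time.
- The key bound does not cover private randomness at the senders or keys shared among senders. The throughput bound does cover finitely many private random bits, since they can be added to the key.
- We have not treated the boundary cases, nonvanishing $\varepsilon_n$ or $\delta_n$, or the regime of superpolynomially many senders with $l=o(n/\log n)$, which [1] allows.

## Appendix A. Proof of Lemma 1

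Let $H_k$ be the monic Hermite polynomials and put $h(w)=e^{-w^2/2}\cosh w$. For complex $\xi$,
$$f(\xi):=\sum_{k\ge0}\frac{\xi^k}{k!}\,\mathbb EH_k(z/\sqrt v)=\mathbb Ee^{\xi z/\sqrt v-\xi^2/2}=\prod_ih(\beta_i\xi/\sqrt v).$$
The density ratio $dP_z/dG_v$ is bounded, so Parseval's identity applies. For a circular complex Gaussian $\xi$ with $\mathbb E|\xi|^2=1$,
$$\chi^2(P_z\|G_v)=\sum_{k\ge1}\frac{(\mathbb EH_k(z/\sqrt v))^2}{k!}=\mathbb E|f(\xi)-1|^2.$$

Since $|\cosh w|\le e^{(\operatorname{Re}w)^2/2}$, we have $|h(w)|\le e^{|w|^2/2}$. The function $h-1$ vanishes to order four at $0$. Using the maximum principle for $|w|\le1$, we get $|h(w)-1|\le3|w|^4e^{|w|^2/2}$ for all $w$. Telescoping the product gives
$$|f(\xi)-1|\le3v^{-2}\Big(\sum_i\beta_i^4\Big)|\xi|^4e^{(v-1)|\xi|^2/(2v)}.$$
Finally, $|\xi|^2$ is standard exponential, so $\mathbb E|\xi|^8e^{(v-1)|\xi|^2/v}=24v^5$. ∎

## Appendix B. Proof of Lemma 3

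The quantity $\mathbb E\Lambda_T^s-1$ is the $f$-divergence, for $f(x)=x^{1+s}-1$, between the joint law of $(X_T,Z)$ and the product of its marginals. By data processing, it can only increase when the independent signals of $S\setminus T$ are removed. The moment then factors over coordinates.

For one coordinate, write $\Sigma=\sum_{i\in T}\beta_i\epsilon_i$, $\sigma^2=\sum_{i\in T}\beta_i^2=O(1)$ and $v=1+\sigma^2$. Let $z=g+\Sigma$ have density $p$, and put $\Lambda=\varphi(g)/p(z)$.

For fixed $|z|\le\log n$, tilt the signs to independent signs with means $t_i=\beta_iz/v$. Their relative entropy to uniform signs is at most $\sum_i(t_i^2/2+t_i^4)$. Jensen's inequality gives
$$-\log\big(\sqrt{2\pi}\,p(z)\big)\le\frac{z^2}{2v^2}+\frac{\sigma^2}2+\sum_i\Big(\frac{t_i^2}2+t_i^4\Big)=\frac{z^2}{2v}+(1+o(1))\frac{\sigma^2}2.$$
On this range, therefore, $\Lambda^s\le e^{(s+o(1))\sigma^2/2}\,e^{s(z^2/v-g^2)/2}$.

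Write $e^{sz^2/(2v)}=\mathbb E_{g'}e^{\sqrt{s/v}\,g'z}$ with an independent $g'\sim G_1$, and use $\mathbb Ee^{t\Sigma}\le e^{t^2\sigma^2/2}$. This shows that $\mathbb Ee^{s(z^2/v-g^2)/2}$ can only increase when $\Sigma$ is replaced by a $G_{\sigma^2}$ variable. The quadratic form $z^2/v-g^2$ then has eigenvalues $\pm\sigma/\sqrt v$. Hence
$$\mathbb Ee^{s(z^2/v-g^2)/2}\le(1-s^2\sigma^2/v)^{-1/2}\le(1+s^2\sigma^2)^{1/2}\le e^{s^2\sigma^2/2}.$$

For the remaining range,
$$\mathbb E\Lambda=\int\frac{\mathbb E\varphi(z-\Sigma)^2}{p(z)}\,dz\le\int\max_{|y|\le\sum_i\beta_i}\varphi(z-y)\,dz\le1+\sum_i\beta_i\le n.$$
Also $\Pr(|z|>\log n)\le2e^{-\log^2n/(2v)}$. Hölder's inequality gives $\mathbb E[\Lambda^s;|z|>\log n]=o(1/n)$.

Thus $\mathbb E\Lambda^s\le e^{(s(1+s)+o(1))\sigma^2/2}+o(1/n)$. Raise this to the power $n$ and use $n\sigma^2\le|T|\gamma\log n$. ∎

## Appendix C. Preparation for the proof of Lemma 9

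We keep the setting of Section VI-C. The test below is a variant of the threshold count of [12]. We integrate the indicator many times and remove its low Hermite components. This suppresses weak correlations between words and leaves a nonnegative Taylor remainder.

Fix an even integer $D>8/\epsilon$. Write
$$g_p=\langle u_p,N\rangle,\qquad s_p=\langle u_p,X\rangle,\qquad\rho_{pp'}=|\langle u_p,u_{p'}\rangle|.$$

**Lemma 10.** *Let $A\subset A_0$ and $0\le\tau=O(\sqrt{\log n})$ be deterministic, and put*
$$V_\tau=e^{-\tau^2}+\iint_{A\times A}\rho_{pp'}^D\,e^{-\tau^2/(1+\rho_{pp'})}\,d\nu\,d\nu .$$
*Then w.h.p.*
$$\int_A\min\{|s_p|,1\}^D\,\mathbf 1\{|g_p+s_p|\ge\tau+1\}\,d\nu\le n^{o(1)}\sqrt{V_\tau}.\tag{13}$$

*Proof. Step 1: the statistic.* Let $\psi$ be a $D$-fold antiderivative of $\mathbf 1\{|y|>\tau\}$. Choose the constants of integration so that $\mathbb E\psi^{(j)}(g)=0$ for $0\le j<D$. Define
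$$F_\tau(z)=\int_A\psi(\langle u_p,z\rangle)\,d\nu.$$

For a standard Gaussian pair $(g,g')$ with correlation $\rho$, let $h_j(\rho)=\mathbb E\psi^{(j)}(g)\psi^{(j)}(g')$. For $j<D$ we have $h_j(0)=0$, and Gaussian integration by parts gives $h_j'=h_{j+1}$ on $(-1,1)$. The tail bounds for $\pm g\pm g'$ give $h_D(\rho)\le4e^{-\tau^2/(1+|\rho|)}$. Integrating, and using continuity at $\pm1$, we obtain
$$|h_j(\rho)|\le4|\rho|^{D-j}e^{-\tau^2/(1+|\rho|)}.\tag{14}$$

*Step 2: a fixed shift.* In this step let $s_p=\langle u_p,x\rangle$ for a fixed $x$ with $\max_p|s_p|\le\log n$. Taylor's formula gives $F_\tau(N+x)=T_\tau+\mathcal R_\tau$, where
$$T_\tau=\sum_{j<D}\frac1{j!}\int_A\psi^{(j)}(g_p)s_p^j\,d\nu,\qquad\mathcal R_\tau=\int_AR_p\,d\nu,$$
$$R_p=\int_0^{s_p}\frac{(s_p-y)^{D-1}}{(D-1)!}\,\mathbf 1\{|g_p+y|>\tau\}\,dy.$$
Because $D$ is even,
$$\min\{|s_p|,1\}^D\,\mathbf 1\{|g_p+s_p|\ge\tau+1\}\le D!\,R_p\le s_p^D\,\mathbf 1\{|g_p|>\tau-|s_p|\}.\tag{15}$$

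Put $\Xi=V_0^{-1/2}\int_As_p^D\,d\nu$. By (14),
$$\mathbb E_NT_\tau^2\le C\sum_{j<D}\iint|s_ps_{p'}|^j\rho_{pp'}^{D-j}e^{-\tau^2/(1+\rho_{pp'})}\,d\nu\,d\nu .$$
Pairs with $\rho_{pp'}\ge1/\log n$ contribute at most $C(\log n)^{3D}V_\tau$. For the other pairs the exponential is at most $Ce^{-\tau^2}$. Hölder's inequality bounds their $j$-th integral by $Ce^{-\tau^2}V_0\,\Xi^{2j/D}$. Since $e^{-\tau^2}V_0\le V_\tau$,
$$\mathbb E_NT_\tau^2\le CV_\tau\big((\log n)^{3D}+\Xi^{2-2/D}\big).\tag{16}$$

*Step 3: the Gaussian shift.* Condition on $x=\sigma N'$ from Lemma 7. W.h.p. $\max_p|s_p|\le q^{1/4}\log n$. In that case $\int_As_p^D\,d\nu\le1$, and so $\Xi\le1$. By (15), $\mathbb E_N\mathcal R_\tau\le Ce^{-\tau^2/2}\le C\sqrt{V_\tau}$.

Together with (16), this shows that $F_\tau(Z^0)\le(\log n)^{2D}\sqrt{V_\tau}$ w.h.p. By Lemma 7, the same bound holds w.h.p. for $F_\tau(Z)$.

*Step 4: the true shift.* Condition on $x=X$. The bound (12) and its analogue for $N$ give $\max_p|s_p|\le\log n$ w.h.p. By Step 3, (16) and Chebyshev's inequality, w.h.p.
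$$\mathcal R_\tau=F_\tau(Z)-T_\tau\le2(\log n)^{2D}\sqrt{V_\tau}\,\big(1+\Xi^{1-1/D}\big).\tag{17}$$

For $\tau=0$, the left side equals $\Xi\sqrt{V_0}/D!$. Hence $\Xi\le(\log n)^{O(1)}$ w.h.p. Substituting this into (17) for the given $\tau$, and using (15), proves (13). ∎

## Appendix D. Proof of Lemma 9

Take $\epsilon<\min\{1/2,1-\gamma/2\}$. We locate the correlation scale that dominates $V_\tau$, and show that the words at this scale also make the left side of (13) large.

*Step 1: choice of the scale.* Let $\mathcal G$ consist of the numbers $(1-1/\log n)^j$, $j\ge0$, that are at least $q^{1/4}$. Then $|\mathcal G|=O(\log^2n)$. For $p\in A\subset A_0$, define
$$B_A(p,\rho)=\{p'\in A:\rho_{pp'}\ge\rho\},\qquad J_A(p)=\max_{\rho\in\mathcal G}\rho^De^{\rho\mu^2}\nu(B_A(p,\rho)).$$
Since $p\in B_A(p,1)$, we have $n^\gamma/L\le J_A(p)\le n^{1+\gamma}$.

Starting from $A_0$, let $J_j$ be a median of $J_{A_j}$ on $A_j$, chosen among its values. Set $A_{j+1}=\{p\in A_j:J_{A_j}(p)\le J_j\}$. All the $J_j$ lie in a range of ratio $nL=n^{O(1)}$. So $J_{j+1}\ge qJ_j$ for some $j=O(1)$.

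For this $j$, put $A=A_{j+1}$ and $J=J_j$. Then $\nu(A)=\Omega(l)$. Also $J_A\le J$ on $A$, and $J_A\ge qJ$ on at least half of $A$. By the pigeonhole principle, there are $\rho\in\mathcal G$ and $A'\subset A$ with $\nu(A')=n^{1-o(1)}$ such that
$$\nu(B(p))\le h\quad(p\in A),\qquad\nu(B(p))\ge qh\quad(p\in A'),\tag{18}$$
where $B(p)=B_A(p,\rho)$ and $h=J\rho^{-D}e^{-\rho\mu^2}$.

*Step 2: the right side of (13).* Set $\tau=(1+\rho)\mu$. For $\rho'\in[0,1]$,
$$\frac{\tau^2}{1+\rho'}\ge(1+2\rho-\rho')\mu^2.$$

Consider $\iint_{A\times A}\rho_{pp'}^De^{\rho_{pp'}\mu^2}d\nu\,d\nu$. Pairs with $\rho_{pp'}<2q^{1/4}$ contribute $O(n^2q^{D/4})=O(1)$. For the other pairs, rounding $\rho_{pp'}$ down to $\mathcal G$ changes the integrand by a bounded factor. They therefore contribute $O(|\mathcal G|\,lJ)$. Thus
$$V_\tau\le n^{o(1)}e^{-(1+2\rho)\mu^2}(1+nJ).\tag{19}$$

*Step 3: the left side of (13).* For each active $i$ with $(i,K_i)\in A'$, draw $p_i$ uniformly from $B((i,K_i))$, using independent auxiliary randomness. Set $U_i=\pm u_{p_i}$, with the sign chosen so that $\langle U_i,X_i\rangle\ge\rho\mu$. Set $U_i=0$ for all other $i$.

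The relation $p'\in B(p)$ is symmetric on $A$. So (18) gives, for every $p'\in A$,
$$\sum_i\Pr(p_i=p')=\sum_{p\in A'\cap B(p')}\frac qL\cdot\frac{1/L}{\nu(B(p))}\le\frac1L.$$
By (11), the moment assumption of Lemma 5 holds. Apply that lemma with $y=\mu+2$. The mean count is
$$\mathbb E\mathcal N=q\,\nu(A')\Pr(g\ge\mu+2)=n^{1-\epsilon-o(1)}e^{-\mu^2/2},$$
which grows polynomially because $\epsilon<1-\gamma/2$.

Call a counted index $i$ *clean* if $|\langle U_i,X-X_i\rangle|\le\rho$ and $|\langle U_i,X_{i'}\rangle|\le\rho$ for every other active $i'$. Condition on $N$ and the variables of group $i$. By (9) and (10), these conditions fail with probability $O(q/\rho^2)=O(\sqrt q)$. So w.h.p. at least $\mathbb E\mathcal N/2$ indices are clean.

Given the active set, the keys and $N$, let $H_i$ be the set of values of $p_i$ that would make $i$ clean. Set $H_i=\emptyset$ if no $p_i$ is drawn. These sets have three properties.

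- They are disjoint. Indeed, $p\in H_i\cap H_{i'}$ would give both $|\langle u_p,X_{i'}\rangle|\le\rho$ and $|\langle u_p,X_{i'}\rangle|\ge\rho\mu$.
- Each $p\in H_i$ has $|s_p|\ge\rho\mu-\rho\ge\rho$ and $|g_p+s_p|\ge\mu+2+\rho\mu-\rho\ge\tau+1$.
- W.h.p. $\sum_i\nu(H_i)\ge qh\,\mathbb E\mathcal N/4$. Indeed, the conditional mean of the number of clean indices is w.h.p. at least $\mathbb E\mathcal N/4$, and by (18) it is at most $\sum_i\nu(H_i)/(qh)$.

Consequently, w.h.p. the left side of (13) is at least
$$\rho^Dqh\,\mathbb E\mathcal N/4=nJ\cdot n^{-2\epsilon-o(1)}e^{-(1+2\rho)\mu^2/2}.$$

*Step 4: conclusion.* Combining this with (13) and (19) gives $nJ\le n^{2\epsilon+o(1)}\sqrt{1+nJ}$. Hence $nJ\le n^{4\epsilon+o(1)}$. Since $J\ge n^\gamma/L$, we obtain $\kappa\ge1+\gamma-4\epsilon$. Letting $\epsilon\to0$ proves the lemma. ∎
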